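# Search Directions versus Accuracy in $l_1$ Approximation from Subspaces of Small Codimension

Claude

*Autonomous unpublished manuscript*

Let $U$ be a subspace of $l_1^d$ of codimension $k\ge1$. Line searches along a fixed set of directions in $U$ can stall away from a best approximation. We ask how many directions ensure that the error at every stationary point is at most $\rho$ times the least error. For the worst $U$ we determine this number, for all $\rho\ge 1$, to within a factor $C^k$. For fixed $k$ and $\rho$ it has order $d^{\lceil (k+\max\{1,k/\rho\})/2\rceil}$. Thus exactness costs $d^k$ directions, and any finite factor costs at least $d^{\lfloor k/2\rfloor+1}$. For subspaces in general position the cost of exactness falls to $d^{\lfloor k/2\rfloor+1}$, and this order is attained on an open set. For a random subspace, with $k$ and $d/k$ large, the logarithm of the number of directions is with high probability $\frac k2\log\log(d/k)+O(k+\log d)$ if $\rho=1$, and of order $k+\log d$ for each fixed $\rho>1$.

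## 1. INTRODUCTION

Let $U$ be a subspace of $l_1^d$ of codimension $k$, where $1\le k<d$, and let $\mathcal D$ be a finite subset of $U$. The alternating direction search approximates a given vector from $U$ as follows. It chooses some $u\in\mathcal D$, replaces the current residual $f$ by a vector $f-tu$ of least norm, and repeats. We call a residual $f$ *stationary* if
$$\|f\|_1\le\|f-tu\|_1\qquad\text{for all }u\in\mathcal D,\ t\in\mathbb R .$$
Since the norm is not smooth, a stationary $f$ may have $\|f\|_1>\operatorname{dist}(f,U)$. Pinkus and Wulbert [13] call the corresponding approximant a *phantom approximation*.

Two questions concern us. How large must $\mathcal D$ be to exclude phantoms? How much is saved if we tolerate those whose error is within a given factor of the best?

For $1\le\rho<\infty$, let $m_\rho(U)$ be the least size of a set $\mathcal D$ for which every stationary $f$ satisfies
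$$\|f\|_1\le\rho\operatorname{dist}(f,U).$$
Let $m_\infty(U)$ be the least size of a set for which no nonzero element of $U$ is stationary. Then
$$d-k\le m_\infty(U)\le m_\rho(U)\le m_1(U).\tag{1}$$
For the first inequality, suppose that $\mathcal D$ does not span $U$. Take an element of $U$ outside the span and subtract a best approximant from the span. The result is nonzero and stationary.

These numbers govern the greedy form of the search, since all of its cluster points are stationary [13, Proposition 2.5].

Pinkus and Wulbert proved that every hyperplane of $l_1^d$ has a basis without phantoms [13, Proposition 5.7]. That is, $m_1(U)=d-1$ when $k=1$. Their paper ends by asking for a reasonable bound valid for all subspaces, with a view to a new method for linear programming. The classical bound is $m_1(U)\le\binom d{k+1}$. It is obtained by using all vectors of $U$ of minimal support (Rockafellar [15], Graver [7]). We know of no earlier improvement of it for general $k$, and of no lower bound beyond (1).

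Put $q=d/k$. In Section 3 we prove that, to within a factor $C^k$ with $C$ absolute,
$$\max_U m_\rho(U)\ \text{ equals }\ q^r(1+\theta q),\qquad\text{where }\ r+\theta=\frac{k+\max\{1,k/\rho\}}2,$$
$r$ is an integer, and $0\le\theta<1$. In codimension five, for example, the order of growth is $d^5$ for $1\le\rho<5/3$, is $d^4$ for $5/3\le\rho<5$, and is $d^3$ for $\rho\ge5$.

The hyperplane theorem of [13] saves one power of $d$ over the classical bound. We thus find that one power can be saved in every fixed codimension, and no more. If $k\to\infty$ while $q$ exceeds a suitable constant, no polynomial number of directions guarantees any finite factor for all subspaces.

The extremal subspaces are degenerate, and we go on to ask what happens for others. In Section 2 we show that, for every $U$, the number $m_1(U)$ agrees to within a factor $4\cdot10^kd$ with the number of minimal non-optimal sign patterns. In Section 4 we prove that $m_1(U)\le C^kq^{\lfloor k/2\rfloor+1}$ in general position, and that this is sharp up to the value of $C$. Section 5 treats uniformly random subspaces. If $k\to\infty$ and $q$ exceeds a suitable constant, then with high probability polynomially many directions exclude phantoms exactly when $k=O(\log d/\log\log d)$. They achieve a fixed factor $\rho>1$ exactly when $k=O(\log d)$.

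The correspondence between $l_1$ optimality and faces of centrally symmetric polytopes, which we use throughout, is well known. See McMullen and Shephard [10], Linial and Novik [8], and Donoho [3]. Other borrowed ideas are credited where they occur.

The letters $C$ and $c$ denote positive absolute constants, whose values may change from line to line.

## 2. SIGN PATTERNS

Write $U=\ker W$, where $W$ is a $k\times d$ matrix with columns $w_1,\dots,w_d$. Set
$$K=\operatorname{conv}\{\pm w_1,\dots,\pm w_d\},\qquad Y=\{y\in U^\perp:\|y\|_\infty\le1\}.$$
Then $\operatorname{dist}(f,U)=\|Wf\|_K$, where $\|\cdot\|_K$ is the norm with unit ball $K$. The elements of $U^\perp$ are the vectors $(\langle v,w_i\rangle)_{i=1}^d$ with $v\in\mathbb R^k$.

A *pattern* is a vector $\sigma\in\{-1,0,1\}^d$, and $|\sigma|$ is the size of its support. We write $\tau\preceq\sigma$ if $\tau$ arises from $\sigma$ by replacing some entries by zero. For $1\le j\le d$, at most $(2ed/j)^j$ patterns have size at most $j$. Define
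$$D_\sigma(u)=\sum_{\sigma_i\ne0}\sigma_iu_i-\sum_{\sigma_i=0}|u_i|.$$
This function is positively homogeneous, superadditive, and 1-Lipschitz in the $l_1$-norm. Moreover $D_\tau\le D_\sigma$ whenever $\tau\preceq\sigma$.

**DEFINITION.** A vector $u\in U$ *detects* $\sigma$ if $D_\sigma(u)>0$. A pattern is *optimal* if no element of $U$ detects it. An *obstruction* is a non-optimal pattern which is minimal with respect to $\preceq$. The number of obstructions is denoted by $\mu(U)$.

If $\sigma=\operatorname{sgn}f$, then $\|f-tu\|_1=\|f\|_1-tD_\sigma(u)$ for small $t>0$. By convexity, $f$ is stationary if and only if no element of $\pm\mathcal D$ detects $\sigma$. Likewise $\|f\|_1=\operatorname{dist}(f,U)$ if and only if $\sigma$ is optimal.

By the Hahn–Banach theorem, $\sigma$ is optimal if and only if some $y\in Y$ agrees with $\sigma$ on its support. Helly's theorem, applied to the sets $\{y\in Y:y_i=\sigma_i\}$, shows that obstructions have size at most $k+1$. Finally, for $u\in U$ and $y\in U^\perp$,
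$$D_\sigma(u)=\sum_{\sigma_j\ne0}(\sigma_j-y_j)u_j-\sum_{\sigma_j=0}(|u_j|+y_ju_j).\tag{2}$$

**LEMMA 2.1.** *Let $u$ detect an obstruction $\sigma$ with support $S$. Then $\sigma_ju_j>0$ for all $j\in S$. If $i\in S$, and $y\in Y$ agrees with $\sigma$ on $F=S\setminus\{i\}$, then*
$$\sum_{j\notin F}(|u_j|+y_ju_j)<2|u_i|,\tag{3}$$
*and each term of the sum is nonnegative.*

*Proof.* If $\sigma_ju_j\le0$ for some $j\in S$, deleting that entry of $\sigma$ leaves $D_\sigma(u)$ unchanged. This contradicts minimality. Now (2) gives
$$\sum_{j\notin S}(|u_j|+y_ju_j)<|u_i|-y_iu_i.$$
Add $|u_i|+y_iu_i$ to both sides. The terms are nonnegative because $\|y\|_\infty\le1$. ∎

One direction for each obstruction certainly excludes phantoms. The next theorem limits what can be gained by letting one direction serve several obstructions.

**THEOREM 2.2.** *For every subspace $U$ of $l_1^d$ of codimension $k$,*
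$$\frac{\mu(U)}{4\cdot10^k\,d}\le m_1(U)\le\mu(U).$$

*Proof.* Every non-optimal pattern lies above an obstruction, and is detected by any vector which detects that obstruction. This proves the upper bound. For the lower bound it suffices to show that a fixed $u\in U$ detects at most $2\cdot10^kd$ obstructions.

By Lemma 2.1, an obstruction detected by $u$ is determined by its support $S$. For each such obstruction choose $i\in S$ with $|u_i|$ least, and put $F=S\setminus\{i\}$. Choose also $y\in Y$ agreeing with the obstruction on $F$.

The set $Y$ is the unit ball of a $k$-dimensional normed space. By the usual comparison of volumes, it can be divided into at most $5^k$ pieces of $l_\infty$-diameter at most 1. Fix a piece, and let $G$ be the union of those sets $F$ whose chosen $y$ lies in it. If $j\in G$, then some point of the piece has $j$th coordinate $\operatorname{sgn}u_j$. Hence $y_ju_j\ge0$ for every $y$ in the piece.

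Suppose $G\neq\varnothing$, and let $a=\min_{j\in G}|u_j|>0$. Take an obstruction belonging to this piece whose set $F$ contains an index attaining $a$. For it $|u_i|\le a$, and (3) gives
$$a\,|G\setminus F|\le\sum_{j\in G\setminus F}|u_j|<2|u_i|\le2a .$$
Thus $|G|\le|F|+1\le k+1$. Each piece therefore accounts for at most $2^{k+1}d$ pairs $(F,i)$. ∎

*Remark.* Both the factor $d$ and a factor exponential in $k$ are needed. The hyperplane $\sum u_i=0$ has $\mu=d(d-1)$ and $m_1=d-1$. The line spanned by $(1,\dots,1)$ has $\mu=2\binom d{\lfloor d/2\rfloor+1}$ and $m_1=1$.

## 3. THE WORST SUBSPACES

Let $M_\rho(d,k)$ be the maximum of $m_\rho(U)$ over all subspaces of $l_1^d$ of codimension $k$. In this section
$$\beta=\max\{1,k/\rho\},\qquad\alpha=\frac{k+\beta}2,\qquad r=\lfloor\alpha\rfloor,\qquad\theta=\alpha-r .$$
Note that $k/2\le r\le\alpha\le k$.

**THEOREM 3.1.** *For all $1\le k<d$ and $1\le\rho\le\infty$,*
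$$C^{-k}q^r(1+\theta q)\le M_\rho(d,k)\le C^kq^r(1+\theta q).$$
*In particular, for fixed $k$ and $\rho$, $M_\rho(d,k)$ has exact order $d^{\lceil\alpha\rceil}$ as $d\to\infty$.*

We prove the two bounds separately. For the upper bound we add together vectors which almost detect a common pattern. The basis in [13, Proposition 5.7] is the prototype of such sums.

**LEMMA 3.2.** *For every $U$ of codimension $k$, $m_\rho(U)\le(4eq)^r(1+6\theta d)$.*

*Proof.* Call a pair of patterns $\tau\preceq\tau'$ *admissible* if $|\tau|\le r$, $|\tau'|\le|\tau|+1$, and some $u\in U$ satisfies
$$D_\tau(u)\ge-2\theta,\qquad D_{\tau'}(u)\ge2-2\theta.\tag{4}$$
Suppose that $\|f\|_1>\rho\operatorname{dist}(f,U)$, or that $\rho=\infty$ and $0\ne f\in U$. Let $\sigma=\operatorname{sgn}f$. We first find an admissible pair with $\tau'\preceq\sigma$.

Let $z$ be a point of least $K$-norm in
$$Q=\operatorname{conv}\{\sigma_iw_i:\sigma_i\ne0\}.$$
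This set contains $Wf/\|f\|_1$. We construct $g\in\mathbb R^d$ and $u\in U$ with
$$\operatorname{sgn}g\preceq\sigma,\qquad|\operatorname{supp}g|\le k,\qquad\|g\|_1=k,\qquad\|g-u\|_1\le\beta.\tag{5}$$

(i) If $z\ne0$, then $z$ is a boundary point of $Q$ in $\mathbb R^k$. By Carathéodory's theorem in a supporting hyperplane, it is a convex combination of at most $k$ of the points $\sigma_iw_i$. This gives $g$ with $Wg=kz$. A best approximant $u$ to $g$ satisfies $\|g-u\|_1=k\|z\|_K<k/\rho\le\beta$.

(ii) If $z=0$, Carathéodory's theorem gives a nonzero $u\in U$ with $\operatorname{sgn}u\preceq\sigma$ and at most $k+1$ nonzero entries. Let $g$ retain the $k$ entries of $u$ of largest modulus, and scale both vectors so that $\|g\|_1=k$. Then $\|g-u\|_1\le1\le\beta$.

Assume $r<k$. Let $\tau$ and $\tau'$ retain the signs of the $r$ and the $r+1$ entries of $g$ of largest modulus, respectively. By (5), these moduli sum to at least $r$ and $r+1$. Hence
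$$D_\tau(u)\ge D_\tau(g)-\beta\ge2r-k-\beta=-2\theta,$$
and in the same way $D_{\tau'}(u)\ge2-2\theta$.

Assume $r=k$, so that $\beta=k$ and $\theta=0$. Take $\tau=\operatorname{sgn}g$. Then $D_\tau(u)\ge k-\|g-u\|_1\ge0$. Put $\tau'=\tau$ in case (i), and $\tau'=\operatorname{sgn}u$ in case (ii). In both cases $D_{\tau'}(u)>0$, so a positive multiple of $u$ satisfies (4).

We now construct $\mathcal D$, independently of $f$. For each admissible pair fix a vector satisfying (4). A given $\tau$ is the first member of at most $2d+1$ pairs. Divide these into batches whose size $b$ satisfies $b\theta<1$. If $\theta=0$, one batch is enough. If $\theta>0$, the largest permitted size is at least $1/(2\theta)$. So at most $1+6\theta d$ batches are needed. For each batch, place the sum of its vectors in $\mathcal D$.

Let $(\tau,\tau')$ belong to a batch of size $b$ with sum $\bar u$. Superadditivity, (4), and $D_{\tau'}\ge D_\tau$ give
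$$D_{\tau'}(\bar u)\ge(2-2\theta)-2\theta(b-1)>0.$$
Thus $\bar u$ detects every pattern above $\tau'$, and no $f$ of the kind considered is stationary. The number of patterns $\tau$ is at most $(2ed/r)^r\le(4eq)^r$. ∎

**LEMMA 3.3.** *With $p=\lfloor d/(k+1)\rfloor$, we have $M_\rho(d,k)\ge2^{-k-3}p^r(1+\theta p)$.*

*Proof.* Divide $\{1,\dots,d\}$ into blocks $B_1,\dots,B_{k+1}$, each of size at least $p$. For $\gamma>0$, let $U_\gamma$ consist of the vectors whose block sums have the form
$$(t,\dots,t,\gamma t),\qquad t\in\mathbb R .$$
This subspace has codimension $k$. We choose $\gamma$ and two further parameters as follows.

- If $\rho<k$, take $0<\gamma<\beta$, $N=k$, and $a=(k+\gamma)/2$.
- If $\rho\ge k$, take $\gamma=1$, $N=k+1$, and $a=(k+1)/2=\alpha$.

Choose $i_l\in B_l$, for $l=1,\dots,N$, independently and uniformly, and put $f=e_{i_1}+\dots+e_{i_N}$. In the first case $f+\gamma e_j\in U_\gamma$ for $j\in B_{k+1}$, so that $\|f\|_1=k>\rho\operatorname{dist}(f,U_\gamma)$. In the second case $f\in U_\gamma$. Hence if $\mathcal D$ attains $m_\rho(U_\gamma)$, every such $f$ is detected by an element of $\pm\mathcal D$.

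Fix $u\in U_\gamma$ with block sums $(t,\dots,t,\gamma t)$. We bound the probability that $u$ detects $f$. For $l\le N$, the block $B_l$ contributes
$$u_{i_l}-\sum_{j\in B_l\setminus\{i_l\}}|u_j|\le t$$
to $D_f(u)$. If $N=k$, the last block contributes at most $-\gamma|t|$. Detection therefore requires $t>0$, and we may take $t=1$.

For $l\le N$, let $\nu_l$ be the sum of the moduli of the negative entries of $u$ in $B_l$. The positive entries there sum to $1+\nu_l$. With $x_+=\max\{x,0\}$, the contribution of $B_l$ equals $2(u_{i_l})_+-1-2\nu_l$. This is at most $2X_l-1$, where
$$X_l=(u_{i_l}-\nu_l)_+ .$$
Moreover
$$\sum_{i\in B_l}(u_i-\nu_l)_+\le1,\tag{6}$$
since $\nu_l$ is subtracted at least once if any term is positive. The $X_l$ are thus independent, lie in $[0,1]$, and have means at most $1/p$. Detection implies $\sum_lX_l>a$.

Let $P_s$ be the $s$th elementary symmetric polynomial in $N$ variables, where $1\le s\le N$. On $[0,1]^N$,
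$$P_s(X)\ge\sum_lX_l-s+1 .$$
Indeed, the difference is affine in each variable, and at a vertex with $j$ ones the inequality reads $\binom js\ge j-s+1$. Also $\mathbb EP_s(X)\le\binom Nsp^{-s}\le2^{k+1}p^{-s}$.

For $s<a+1$, Markov's inequality now bounds the probability of detection by $2^{k+1}p^{-s}/(a-s+1)$. Summing over $\pm\mathcal D$ gives
$$m_\rho(U_\gamma)\ge2^{-k-2}(a-s+1)p^s .$$
In the first case let $\gamma\uparrow\beta$, so that $a\uparrow\alpha$. In both cases the choice $s=r$ yields $M_\rho(d,k)\ge2^{-k-2}p^r$. If $\theta>0$, then $r+1\le k$, and $s=r+1$ yields $M_\rho(d,k)\ge2^{-k-2}\theta p^{r+1}$. Average the two bounds. ∎

Since $d=kq$ and $p\ge q/4$, Theorem 3.1 follows from these two lemmas.

**EXAMPLE.** For $\rho=1$ and $k\ge2$, the same subspaces give a simpler bound. Let $B_{k+1}$ be a single index, let the other blocks be arbitrary and nonempty, and take $\gamma=k-1$. Detection forces $X_l>1/2$ for every $l\le k$. By (6), each direction then serves at most one $f$, so
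$$m_1(U_{k-1})\ge|B_1|\cdots|B_k| .$$
In particular $M_1(3k+1,k)\ge3^k$, and $M_1(d,2)\ge\lfloor(d-1)^2/4\rfloor$. The hyperplane theorem of [13] therefore fails in codimension two for every $d\ge5$.

*Remark.* The number $m_\infty(U)$ is the X-ray number of the unit ball of $U$; see [1] for this notion. Theorem 3.1 thus shows that, for fixed $k$, the largest X-ray number of a central section of codimension $k$ of the $d$-dimensional cross-polytope has order $d^{\lfloor k/2\rfloor+1}$. For a different construction of symmetric bodies which need many illuminating directions, see Naszódi [12].

## 4. GENERAL POSITION

**DEFINITION.** The subspace $U$ is in *general position* if no $y\in Y$ has more than $k$ coordinates of modulus one.

This holds whenever any $k+1$ of the points $\pm w_i$ with distinct indices are affinely independent. Hence it holds for almost every $U$.

Let $\varphi(K)$ be the number of facets of $K$. If $\sigma$ is optimal, the points $\sigma_iw_i$ with $\sigma_i\neq0$ lie in a common facet. In general position, each facet accounts in this way for at most $2^k$ patterns. Every obstruction is obtained by adding one entry to an optimal pattern. Thus, in general position,
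$$m_1(U)\le\mu(U)\le2^{k+1}d\,\varphi(K).\tag{7}$$
The obstructions here are closely related to the missing faces of the simplicial polytope $K$. For sharp bounds on the number of missing faces of simplicial polytopes, see Nagel [11].

**THEOREM 4.1.** *Let $1\le k<d$ and $s=\lfloor k/2\rfloor+1$.*

(a) *Every $U$ of codimension $k$ in general position satisfies $m_1(U)\le C^kq^s$.*

(b) *On a nonempty open set of subspaces of codimension $k$, $m_1(U)\ge C^{-k}q^s$.*

*Proof.* (a) By McMullen's upper bound theorem [9], a $k$-polytope with at most $2d$ vertices has at most $2\binom{2d}{\lfloor k/2\rfloor}$ facets. This number is at most $C^kq^{s-1}$. Apply (7).

(b) We may assume $d\ge2k$, since otherwise $q^s\le2^k$. We adapt the polynomial proof that cyclic polytopes are neighborly [17, Chapter 0]. Put $\varepsilon=d^{-k}$ and $\omega(t)=1+\varepsilon t^k$, and define $U_0$ by
$$U_0^\perp=\{(P(j)/\omega(j))_{j=1}^d:\ P\text{ a polynomial of degree less than }k\}.$$
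Let $\mathcal S$ be the family of $s$-element subsets of $\{2,\dots,d\}$ containing no two consecutive integers. Then
$$|\mathcal S|=\binom{d-s}s\ge(q/2)^s .$$
We write $1_S$ for the indicator vector of $S$, and verify two properties of $U_0$.

(A) *For $S\in\mathcal S$, the pattern $1_S$ is not optimal.*

Suppose it were. Then some polynomial $\omega-P$, of degree $k$ with leading coefficient $\varepsilon$, would be nonnegative on $\{1,\dots,d\}$ and zero on $S$. The set $S\cup(S-1)$ has $2s\ge k+1$ points. They lie alternately outside and inside $S$, and the largest is in $S$. In the divided difference at the $k+1$ largest of them, the points outside $S$ have negative coefficients. The divided difference of $\omega-P$ is therefore nonpositive. But it equals $\varepsilon$.

(B) *For every set $F$ of $s-1$ indices, some $y^F\in U_0^\perp$ equals 1 on $F$ and lies strictly between 0 and 1 elsewhere.*

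Indeed, the polynomial
$$\pi(t)=t^{k-2(s-1)}\prod_{l\in F}(t-l)^2$$
is monic of degree $k$, and $0<\pi(j)\le d^k$ for $j\in\{1,\dots,d\}\setminus F$. Take $y_j^F=1-\varepsilon\pi(j)/\omega(j)$.

Both properties persist for all $U$ near $U_0$. For (A), this is because detection is a strict inequality. For (B), it is because the restriction map $U_0^\perp\to\mathbb R^F$ is onto. For such $U$, each $1_S$ with $S\in\mathcal S$ is an obstruction.

Suppose that $u\in U$ detects both $1_S$ and $1_{S'}$, for distinct $S,S'\in\mathcal S$. Choose $i\in S\setminus S'$ and $j\in S'\setminus S$. By Lemma 2.1, $u_i$ and $u_j$ are positive. Apply (3) with the positive vector $y^{S\setminus\{i\}}$, keeping only the terms with indices $i$ and $j$. We obtain $u_i+u_j<2u_i$. By symmetry also $u_i+u_j<2u_j$, which is impossible. Hence $m_1(U)\ge|\mathcal S|/2$. ∎

*Remark.* For fixed $k\ge3$ we have $s<k$. The order $d^k$ of Theorem 3.1 is then attained only outside general position.

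## 5. RANDOM SUBSPACES

We now let $w_1,\dots,w_d$ be independent standard Gaussian vectors in $\mathbb R^k$. Then $U$ is uniformly distributed among the subspaces of codimension $k$, and is almost surely in general position.

**THEOREM 5.1.** *If $d\ge Ck$, then with probability at least $1-C/k$ both of the following hold.*

(a) $\bigl|\log m_1(U)-\tfrac k2\log\log q\bigr|\le C(k+\log d)$.

(b) *For every $1<\rho\le\infty$,*
$$c(k+\log d)\le\log m_\rho(U)\le C(1-1/\rho)^{-2}(k+\log d).$$

Throughout the section we may assume that $k$ and $q$ exceed suitable absolute constants. The proof rests on three lemmas. The first two are versions of known estimates. The third, which counts obstructions, is the main step.

Let $\Psi(t)=\mathbb P(|\xi|>t)$ for a standard normal variable $\xi$. We use the familiar bounds
$$\frac{c\,e^{-t^2/2}}{1+t}\le\Psi(t)\le e^{-t^2/2}\quad(t\ge0),\qquad\Psi(t)\ge\frac{e^{-t^2/2}}{t\sqrt{2\pi}}\quad(t\ge1).\tag{8}$$
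In particular $\Psi(\sqrt{\log q})\ge q^{-2/3}$.

The facet count below follows the method used for nonsymmetric Gaussian polytopes in [2]. An inscribed ball of this order was found by Gluskin [5].

**LEMMA 5.2.** *We have $\mathbb E\varphi(K)\le(C\log q)^{(k+1)/2}$. With probability at least $1-e^{-k}$, $K$ contains the Euclidean ball of radius $\sqrt{\log q}$ about the origin.*

*Proof.* The centroid of $k$ independent standard Gaussian points is independent of their differences. Hence the distance $\Delta$ from the origin to their affine hull is distributed as $|\xi|/\sqrt k$. Summing over the choices of indices and signs,
$$\mathbb E\varphi(K)=2^k\binom dk\,\mathbb E(1-\Psi(\Delta))^{d-k}.$$
Put $t_0=\sqrt{2\log q}$. The event $\Delta>t_0$ has probability at most $q^{-k}$, and so contributes at most $(2e)^k$. On $[0,t_0]$, by (8), the density of $\Delta$ is at most
$$\sqrt k\,e^{-kt^2/2}\le\sqrt k\,(Ct_0)^k\Psi(t)^k.$$
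Since $\binom dk\Psi^k(1-\Psi)^{d-k}\le1$, the first assertion follows.

In the same way, the expected number of facets whose hyperplanes pass within $\sqrt{\log q}$ of the origin is at most
$$(2eq)^k\exp\bigl(-(d-k)q^{-2/3}\bigr)\le e^{-k}.\qquad∎$$

We next use Gordon's theorem [6, Corollary 3.4] in the following form. Let $\Omega$ be a closed subset of the Euclidean unit sphere in $\mathbb R^d$. Put $w=\mathbb E\max_{u\in\Omega}\langle\xi,u\rangle$, where $\xi$ is now a standard Gaussian vector. If $w<\sqrt{\ell-1}$, then a uniformly random subspace of codimension $\ell$ meets $\Omega$ with probability at most
$$\tfrac72\exp\bigl(-(\sqrt{\ell-1}-w)^2/18\bigr).$$
Its application to $l_1$ minimization goes back to Rudelson and Vershynin [16].

**LEMMA 5.3.** *Let $b_1,\dots,b_d\ge0$ satisfy $\sum_ie^{-b_i^2/2}\le k/16$. Let $V$ be a uniformly random subspace of codimension $k$ or $k-1$. With probability at least $1-Ce^{-ck}$,*
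$$\sum_ib_i|u_i|\ge\tfrac14\sqrt k\,\|u\|_2\qquad\text{for all }u\in V.\tag{9}$$

*Proof.* Let $\Omega$ be the set of Euclidean unit vectors with $\sum b_i|u_i|\le\sqrt k/4$. We may assume it is nonempty. For $u\in\Omega$,
$$\langle\xi,u\rangle\le\tfrac14\sqrt k+\Bigl(\sum_i(|\xi_i|-b_i)_+^2\Bigr)^{1/2}.$$
Since $\mathbb E(|\xi_i|-b_i)_+^2\le e^{-b_i^2/2}$, we have $w\le\sqrt k/2$. Apply Gordon's theorem. ∎

**LEMMA 5.4.** *With probability at least $1-C/k$, $\mu(U)\ge(c\log q)^{(k-1)/2}$.*

*Proof.* Define $h$ by $\Psi(h)=2/q$. Then $h\ge\sqrt{\log q}\ge1$. For a unit vector $v\in\mathbb R^k$, let $\sigma(v)$ have $i$th entry $\operatorname{sgn}\langle v,w_i\rangle$ if $|\langle v,w_i\rangle|\ge h$, and zero otherwise. Call $v$ *good* if there is an obstruction $\tau\preceq\sigma(v)$ whose centroid $z_\tau=W\tau/|\tau|$ satisfies
$$\|z_\tau\|_2^2\le h^2+A.\tag{10}$$
We claim that, for a suitable absolute constant $A$, each fixed $v$ is good with probability at least $1-C/k$.

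Grant the claim. By Fubini's theorem and Markov's inequality, with probability at least $1-C/k$ the good vectors fill at least half the sphere. Each good $v$ lies in the cap $\{v:\langle v,z_\tau\rangle\ge h\}$ of an obstruction satisfying (10). The angular radius $\eta<\pi/2$ of such a cap has $\sin^2\eta\le A/h^2$, and its normalized measure is at most $\frac12\sin^{k-1}\eta$. Hence $\mu(U)\ge(h^2/A)^{(k-1)/2}$, as required.

To prove the claim, fix $v$. After changing the signs of some coordinates of $\mathbb R^d$, we may write
$$w_i=a_iv+g_i .$$
Here the $a_i$ are moduli of standard normal variables, the $g_i$ are standard Gaussian in $v^\perp$, and all are independent. Put $t_i=h(a_i-h)$. By (8), the density of $t_i$ at $t\in\mathbb R$ is at most
$$h^{-1}\sqrt{2/\pi}\;e^{-h^2/2}e^{-t}\le(4k/d)\,e^{-t}.\tag{11}$$
For a constant $L>0$, set
$$b_i=\max\{t_i,L-t_i\},\qquad T=\{i:t_i\ge0\},\qquad R=\{i:t_i>L/2\}.$$
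Then $b_i\ge|L-t_i|$ for all $i$, and $b_i=L-t_i$ for $i\notin R$.

We have $\mathbb E|T|=2k$, and (11) gives $\mathbb E\sum_Tt_i\le4k$. It also gives
$$\mathbb E\sum_Rt_i^2\le4k\int_{L/2}^\infty t^2e^{-t}\,dt,\qquad\mathbb E\sum_ie^{-b_i^2/2}\le4k\bigl(\sqrt{2\pi e}\,e^{-L}+e^{-L/2}\bigr).$$
Fix $L$ so that these last two bounds are at most $k/256$ and $k/32$. Each of the four sums has independent terms and, by (11), variance at most $Ck$. By Chebyshev's inequality, with probability at least $1-C/k$,
$$k<|T|\le3k,\qquad\sum_Tt_i\le5k,\qquad\sum_Rt_i^2\le\frac k{128},\qquad\sum_ie^{-b_i^2/2}\le\frac k{16}.\tag{12}$$

Condition on values of the $a_i$ satisfying (12). The subspace $V=\{u:\sum u_ig_i=0\}$ contains $U$, and is uniformly random of codimension $k-1$. With probability at least $1-Ce^{-ck}$, it satisfies (9), and the matrix with columns $g_i$, $i\in T$, has operator norm at most $4\sqrt k$. For the latter we use the standard fact that an $m\times n$ standard Gaussian matrix has norm exceeding $\sqrt m+\sqrt n+t$ with probability at most $e^{-t^2/2}$.

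Since $|T|>k$ and $U$ is in general position, $\sigma(v)=1_T$ is not optimal. Choose an obstruction $1_S$ with $S\subseteq T$, and a vector $u\in U$ detecting it. We show that $|S|$ is at least a constant multiple of $k$.

The vector $u$ also detects $1_J$, where $J=S\cup R$. Define $y\in U^\perp$ by $y_i=a_i/(h+L/h)$. Then $y_i\ge0$ and
$$1-y_i=\frac{L-t_i}{h^2+L}.$$
So (2), applied to $1_J$, gives $\sum_{i\notin J}b_i|u_i|<\sum_{i\in J}b_i|u_i|$. Together with (9) this yields
$$\tfrac14\sqrt k\,\|u\|_2<2\sum_Jb_i|u_i|\le2\Bigl(\sum_Jb_i^2\Bigr)^{1/2}\|u\|_2 .$$
Now $b_i\le L$ on $S\setminus R$, and $b_i=t_i$ on $R$. Hence $k/64<L^2|S|+k/128$, that is,
$$|S|>\frac{k}{128L^2}.$$

The component along $v$ of the centroid of $1_S$ is $h+\bar t/h$, where $\bar t$ is the mean of the $t_i$ over $S$. By (12), $0\le\bar t\le5k/|S|\le C$. The component orthogonal to $v$ has length at most $4\sqrt{k/|S|}\le C$. This proves (10), and with it the claim. ∎

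*Proof of Theorem 5.1.* The upper estimate in (a) follows from (7), Lemma 5.2, and Markov's inequality. The lower estimate follows from Lemma 5.4 and Theorem 2.2. In both we use $\log\log q\le\log d$.

For the lower bound in (b), apply Lemma 5.3 with $b_i=2\sqrt{\log q}$. With probability at least $1-Ce^{-ck}$ we obtain the Garnaev–Gluskin estimate [4]
$$\|u\|_2^2\le\frac{\|u\|_1^2}{4\lambda}\quad(u\in U),\qquad\text{where }\lambda=\frac k{256\log q}.$$
Fix such a $U$. Form a set $S$ by including each index independently with probability $2/q$. With probability at least $1/2$ we have $|S|>k$, and then $S$ supports a nonzero $f\in U$.

Let $u\in U$ with $\|u\|_1=1$. If $u$ or $-u$ detects $\operatorname{sgn}f$, then $\sum_S|u_i|>1/2$. The entries of modulus greater than $1/\lambda$ have total modulus at most $\lambda\|u\|_2^2\le1/4$. Detection therefore implies
$$Z=\lambda\sum_{i\in S,\ |u_i|\le1/\lambda}|u_i|>\lambda/4 .$$
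The variable $Z$ is a sum of independent terms in $[0,1]$, and has mean at most $2\lambda/q$. By Chernoff's inequality,
$$\mathbb P(Z>\lambda/4)\le(8e/q)^{\lambda/4}\le q^{-\lambda/8}=e^{-k/2048}.$$
Thus $m_\infty(U)\ge\frac12e^{k/2048}$. Together with (1), this gives the lower bound in (b).

For the upper bound we use Maurey's sampling argument [14]. With probability at least $1-2e^{-k}$, the polytope $K$ contains the ball of Lemma 5.2, and
$$\max_i\|w_i\|_2^2\le C_1(k+\log d)$$
for an absolute constant $C_1\ge1$. The second statement follows from $\mathbb E\exp(\|w_i\|_2^2/4)=2^{k/2}$. Put
$$\delta=1-1/\rho,\qquad j=\Bigl\lceil\frac{2C_1(k+\log d)}{\delta^2\log q}\Bigr\rceil .$$
Let $\|f\|_1=1$ and $\operatorname{dist}(f,U)\le1/\rho$. Draw $j$ indices independently, choosing $i$ with probability $|f_i|$, and let $g$ be the average of the corresponding vectors $(\operatorname{sgn}f_i)e_i$. Then $\|g\|_1=1$, $\operatorname{sgn}g\preceq\operatorname{sgn}f$, and
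$$\mathbb E\|Wg-Wf\|_K^2\le\frac{C_1(k+\log d)}{j\log q}<\delta^2 .$$
For some outcome, therefore, $\operatorname{dist}(g,U)<1$. So $\operatorname{sgn}f$ lies above a non-optimal pattern of size at most $j$.

It now suffices to take one detecting vector for each such pattern. If $j\le d$, their number is at most $(2ed/j)^j\le(2eq\log q)^j$. If $j>d$, it is at most $3^j$. In either case $m_\rho(U)\le q^{2j}$, which is the required bound. ∎

*Remark.* All of our bounds concern the existence of stationary points, as in [13]. They do not estimate the number of steps of the search. Nor do the lower bounds exclude that a rule for choosing among tied line minima may leave a particular stationary point. Finally, the factors $C^k$ make Theorems 3.1 and 4.1 informative only when $d/k$ is large. We have not determined the best exponential constants.

## REFERENCES

1. K. BEZDEK AND GY. KISS, On the X-ray number of almost smooth convex bodies and of convex bodies of constant width, *Canad. Math. Bull.* **52** (2009), 342–348.
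2. K. J. BÖRÖCZKY, G. LUGOSI, AND M. REITZNER, Facets of high-dimensional Gaussian polytopes, arXiv:1808.01431.
3. D. L. DONOHO, High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension, *Discrete Comput. Geom.* **35** (2006), 617–652.
4. A. YU. GARNAEV AND E. D. GLUSKIN, The widths of a Euclidean ball, *Soviet Math. Dokl.* **30** (1984), 200–204.
5. E. D. GLUSKIN, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, *Math. USSR-Sb.* **64** (1989), 85–96.
6. Y. GORDON, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *in* "Geometric Aspects of Functional Analysis," pp. 84–106, Lecture Notes in Mathematics, Vol. 1317, Springer-Verlag, Berlin, 1988.
7. J. E. GRAVER, On the foundations of linear and integer linear programming I, *Math. Programming* **9** (1975), 207–226.
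8. N. LINIAL AND I. NOVIK, How neighborly can a centrally symmetric polytope be?, *Discrete Comput. Geom.* **36** (2006), 273–281.
9. P. MCMULLEN, The maximum numbers of faces of a convex polytope, *Mathematika* **17** (1970), 179–184.
10. P. MCMULLEN AND G. C. SHEPHARD, Diagrams for centrally symmetric polytopes, *Mathematika* **15** (1968), 123–138.
11. U. NAGEL, Empty simplices of polytopes and graded Betti numbers, *Discrete Comput. Geom.* **39** (2008), 389–410.
12. M. NASZÓDI, A spiky ball, *Mathematika* **62** (2016), 630–636.
13. A. PINKUS AND D. WULBERT, The multi-dimensional Von Neumann alternating direction search algorithm in $C(B)$ and $L_1$, *J. Funct. Anal.* **104** (1992), 121–148.
14. G. PISIER, Remarques sur un résultat non publié de B. Maurey, *in* "Séminaire d'Analyse Fonctionnelle 1980–1981," Exp. 5, École Polytechnique, Palaiseau, 1981.
15. R. T. ROCKAFELLAR, The elementary vectors of a subspace of $R^N$, *in* "Combinatorial Mathematics and Its Applications," pp. 104–127, Univ. of North Carolina Press, Chapel Hill, 1969.
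16. M. RUDELSON AND R. VERSHYNIN, On sparse reconstruction from Fourier and Gaussian measurements, *Comm. Pure Appl. Math.* **61** (2008), 1025–1045.
17. G. M. ZIEGLER, "Lectures on Polytopes," Graduate Texts in Mathematics, Vol. 152, Springer-Verlag, New York, 1995.
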